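# The Sample Cost of Low-Complexity Graph Error Control in Linear Gaussian Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work on causal bandits argues that an estimated graph may contain false positive edges, should control false negative edges, and should be cheap to compute. This paper studies what the last requirement costs in fully observed linear Gaussian models with $N$ nodes and soft interventions on known targets. A graph is called accurate if a model on it reproduces all $2^N$ interventional distributions within total variation $\varepsilon$. Let $\kappa$ be the largest variance inflation factor of the observational distribution, and let $\rho$ bound the factor by which interventions change second moments.

We give a polynomial-time algorithm that finds an accurate graph from $\mathrm{poly}(N,\rho)\,\kappa/\varepsilon^2$ samples, without faithfulness or lower bounds on edge weights or intervention strengths. In exponential time, $\mathrm{poly}(N,\rho)/\varepsilon^2$ samples suffice for every $\kappa$. We then show that efficient algorithms must pay the factor $\kappa$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner with $c_0\kappa/N$ adaptively chosen samples can reliably orient even one given edge in agreement with some $1/200$-accurate graph, where $c_0$ is an absolute constant. This holds in the worst case over models with known noise means, in-degree at most five, weights in $\{0,\pm1\}$ and $\rho\le 6N$. The same gap arises in locating a single changed mechanism. In contrast, for bounded reward means and variances, $\sqrt T$ regret with no dependence on $\kappa$ is attainable in time polynomial in $N$, $T$ and the number of allowed interventions.

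## I. Introduction

A causal model is useful to a decision maker because it predicts experiments that have not been run. In a causal bandit [1], [2] with $N$ nodes, each of which is either left alone or intervened upon, $2N$ local mechanisms determine the outcomes of $2^N$ actions. When the topology is unknown, these mechanisms have to be assembled into a directed acyclic graph (DAG) from data.

Peng, Zhang and Mitra [3] pointed out that the two possible graph errors are unequal in this task. Superfluous edges (false positives) leave the estimated weights unbiased, whereas missing edges (false negatives) bias them. They proposed a polynomial-time scheme that prefers false positives, used the learned sub-graphs to locate changes, and left the sample complexity open.

Their proposal raises a question that goes beyond any one scheme. The classical hardness results for structure learning come from asking for a sparse graph. *If false positives are free, does the computational difficulty disappear?* We show that it does when the distributions are known exactly, and that it returns when they are known through samples. The number of samples at which it disappears is linear in the collinearity of the variables, up to polynomial factors in the other parameters.

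### A. Related Work

Varici *et al.* [2] bound the regret of linear causal bandits with a known graph. Yan and Tajer [4] treat an unknown graph by learning it first, assuming that interventions move the means of descendants by a margin. The graphs that soft interventions cannot distinguish are characterized in [5].

Our algorithm uses three known facts:

- An intervention does not affect the law of non-descendants [6].
- It changes the precision matrix only on the target and its parents [7], [8].
- The effects of interventions on the joint density multiply, which permits extrapolation to new combinations [9].

Our contribution on this side is a way of combining the first two facts that tolerates wrong decisions, and therefore needs no margin.

Finding a Bayesian network with few parameters is NP-hard [10], even when one is promised to exist [11]. These results say nothing once the complete DAG is an acceptable answer. The closest hardness result is that of Gu *et al.* [12], who show that deciding whether two environments share a nontrivial invariant set of linear predictors is NP-hard. Their problem is hard even with exact covariances, whereas ours is then easy. Table I summarizes the comparison.

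The form of our result resembles that of Zhang, Wainwright and Jordan [13]. They show, under a complexity assumption, that efficient sparse regression estimators must pay for a small restricted eigenvalue. Our lower bound places no sparsity constraint on the output. For change localization, Li *et al.* [14] identify the target of a single mean shift without the graph, by a search over permutations.

**Table I. Hardness results for causal structure**

| Reference | Task | Source of hardness | With exact distributions |
|---|---|---|---|
| [10], [11] | Fit a Bayesian network | Bound on the number of parameters | Hard |
| [12] | Find an invariant predictor set | Search over subsets | Hard |
| This work | Orient one edge, or locate one change | Fewer than $c_0\kappa/N$ samples | Polynomial time |

### B. Approach and Contributions

No algorithm can always avoid false negatives, since different DAGs may generate the same data. We therefore ask that the false negatives be harmless, meaning that a model on the estimated graph predicts every intervention. The contributions are as follows.

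1. We give a polynomial-time algorithm with no tuning parameters that meets this goal with $O(N^7\rho^4\kappa/\varepsilon^2)$ samples at constant confidence. A search over $2^N$ subsets needs only $O(N^5\rho^4/\varepsilon^2)$ samples (Theorem 1).
2. We prove that the exponent of $\kappa$ is optimal among polynomial-time algorithms unless $\mathsf{NP}=\mathsf{RP}$. With at most $c_0\kappa/N$ samples, the randomized exponential time hypothesis also rules out time $2^{o(N)}$ (Theorem 2). These bounds allow any number of false positives and arbitrary nonlinear fitted mechanisms.
3. We prove the same upper and lower bounds for naming the node whose mechanism has changed (Theorem 3).
4. We show that the obstruction does not extend to reward maximization. For bounded reward means and variances and known $\rho$, a simple graph-free scheme has regret $\tilde O(\rho^2N^2\sqrt T)$ for every $\kappa$ (Proposition 3).

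Section II describes the model. Sections III and IV give the upper and lower bounds. Section V treats change localization, Section VI treats intervention selection, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

### A. Linear Gaussian Models with Soft Interventions

The nodes are $\mathcal V=\{1,\dots,N\}$, and all of them are observed. An intervention is a vector $a\in\{0,1\}^N$, under which

$$x=B_a^\top x+\omega. \tag{1}$$

Column $i$ of $B_a$ is taken from $B$ if $a_i=0$ and from $B'$ if $a_i=1$. The *true graph* is the union of the supports of $B$ and $B'$, and it is acyclic. The entries of $\omega$ are independent Gaussians with positive variances. Node $N$ is the reward.

In the *standard model* of [3], the law of $\omega$ does not depend on $a$, its mean $\nu$ is known, and its variances are unknown. Our lower bounds hold in the standard model. In our upper bounds, and in all fitted models, the mean and variance of $\omega_i$ are unknown and may depend on $a_i$.

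Let $P_a$ be the law of $x$ and $\mu_a$ its mean. Put $z=(1,x)$, with coordinates $0,\dots,N$ and basis vectors $e_0,\dots,e_N$, and define

$$M_a=\mathbb E_a[zz^\top],\qquad K_a=M_a^{-1}.$$

On $P$, $M$ and $K$, the subscript $0$ means no intervention and the subscript $i$ means intervention on node $i$ alone. Matrix norms are spectral norms, and $C$ denotes absolute constants.

Let $w_{i,b}^\top z$ be the standardized noise of node $i$ when $a_i=b$, written as a function of $x$. Let $W_a$ be the matrix with rows $e_0^\top,w_{1,a_1}^\top,\dots,w_{N,a_N}^\top$. Under $P_a$ we have $W_az=(1,g)$ with $g$ standard normal.

**Proposition 1.** *Let $D_i=K_i-K_0$. Then*

$$K_a=W_a^\top W_a=K_0+\sum_i a_iD_i. \tag{2}$$

*If a node $j\ne i$ is not a parent of $i$, then $D_ie_j=0$. If neither of $j,k\in\{0,\dots,N\}$ is $i$ or a descendant of $i$, then $[M_i-M_0]_{jk}=0$.*

*Proof.* The identity $W_aM_aW_a^\top=I$ gives $K_a=e_0e_0^\top+\sum_iw_{i,a_i}w_{i,a_i}^\top$. This proves (2), with $D_i=w_{i,1}w_{i,1}^\top-w_{i,0}w_{i,0}^\top$. Both vectors are supported on $0$, $i$ and the parents of $i$. The non-descendants of $i$ are generated without using the mechanism of $i$, which gives the last claim. ∎

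**Proposition 2.** *Let $\tilde K$ be symmetric with $-\eta K_a\preceq\tilde K-K_a\preceq\eta K_a$ and $\eta\le1/2$. Let $\tilde\mu$ minimize $z^\top\tilde Kz$ over $x$. Then*

$$|\tilde\mu_N-[\mu_a]_N|\le2\eta\sqrt{\mathrm{Var}_a(x_N)}.$$

*If $\tilde K$ is the inverse moment matrix of a Gaussian law $\tilde P$, then $\tilde\mu$ is the mean of $\tilde P$ and $\mathrm{TV}(P_a,\tilde P)\le\sqrt N\eta$.*

*Proof.* Write $\tilde K=W_a^\top(I+F)W_a$ with $\|F\|\le\eta$. In the coordinates $W_az=(1,g)$, the minimizer is $g=-(I+F_{gg})^{-1}F_{g0}$, which has norm at most $2\eta$. The quantity $x_N-[\mu_a]_N$ is a linear function of $g$ with coefficient norm $\sqrt{\mathrm{Var}_a(x_N)}$. This gives the first claim.

In the Gaussian case, $z^\top\tilde Kz=1+(x-\tilde\mu)^\top\tilde\Sigma^{-1}(x-\tilde\mu)$, where $\tilde\mu$ and $\tilde\Sigma$ are the mean and covariance of $\tilde P$. Hence $\mathrm{KL}(P_a\|\tilde P)=\frac12\sum_\lambda(\lambda-\ln(1+\lambda))$, where $\lambda$ runs over the eigenvalues of $F$. This is at most $(N+1)\eta^2/2$, and Pinsker's inequality finishes the proof. ∎

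### B. Collinearity and Spread

The *collinearity* of the model is its largest variance inflation factor,

$$\kappa=\max_j\frac{\mathrm{Var}_0(x_j)}{\mathrm{Var}_0(x_j\mid x_{\mathcal V\setminus j})}=\max_j\mathrm{Var}_0(x_j)\,[K_0]_{jj}\ \ge 1. \tag{3}$$

It is large when some variable is nearly determined by the others, as happens with redundant sensors. The *spread* is the smallest $\rho$ such that

$$\rho^{-1}M_0\preceq M_a\preceq\rho M_0\quad\text{for all }a. \tag{4}$$

Neither parameter depends on the units or origins of the variables. A small spread is compatible with arbitrarily large collinearity.

### C. Harmless Graph Errors

A fitted linear Gaussian model with laws $\tilde P_a$ is *$\varepsilon$-accurate* if $\mathrm{TV}(P_a,\tilde P_a)\le\varepsilon$ for all $2^N$ interventions. A DAG is $\varepsilon$-accurate if it carries such a model. This notion has the asymmetry advocated in [3]. Adding edges while preserving acyclicity never destroys accuracy, and a DAG with no false negatives is $0$-accurate.

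For the lower bounds we use a much weaker requirement. Given a total order $\prec$ on $\mathcal V$, let $S_i=\{j:j\prec i\}$. The order is *$\varepsilon$-admissible* if there are conditional laws $q_{i,b}(x_i\mid x_{S_i})$, not necessarily linear or Gaussian, whose products $\tilde P_a=\prod_iq_{i,a_i}$ satisfy $\mathrm{TV}(P_i,\tilde P_i)\le\varepsilon$ for $i=0,\dots,N$.

In the **orientation problem**, the learner receives two nodes that are adjacent in the true graph and must say which comes first. The answer is *valid* if some $\varepsilon$-admissible order agrees with it. The true direction is always valid. If the distributions are compatible with both directions, then both are valid. A topological sort of any $\varepsilon$-accurate DAG solves the problem.

## III. Causal Order Learning

### A. Sub-graph Scores

Draw $n$ samples from each of $P_0,\dots,P_N$. Let $\hat M_i$ be the empirical moment matrices and $\hat K_i$ their inverses. For $\tau\in(0,1]$, consider the event

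$$(1+\tau)^{-1}M_i\preceq\hat M_i\preceq(1+\tau)M_i,\qquad i=0,\dots,N. \tag{5}$$

For independent isotropic vectors in $\mathbb R^d$ with bounded sub-Gaussian norm, $C(d+\ln(1/\delta))/\tau^2$ samples put the empirical second moment within $\tau/2$ of the identity with probability $1-\delta$ [15, Thm. 5.39]. We apply this to $W_az$ and take a union bound. Thus (5) has probability at least $1-\delta$ once

$$n\ge C\,(N+\ln(1/\delta))/\tau^2. \tag{6}$$

Let $H=\hat M_0^{1/2}$ and $G_i=H\hat K_iH$. For $S\subseteq\mathcal V$, let $\Pi_S$ be the orthogonal projector onto the span of $\{He_j:j\in S\cup\{0\}\}$. Then $I-\Pi_S$ projects onto the span of $\{H^{-1}e_j:j\in\mathcal V\setminus S\}$. For $i\notin S$ and $j\neq i$, define

$$u_i(S)=\|\Pi_S(G_i^{-1}-I)\Pi_S\|,\qquad v_i(S)=\|(G_i-I)(I-\Pi_{S\cup\{i\}})\|,$$

$$r_{ji}=\frac{\|(G_i-I)H^{-1}e_j\|}{\|H^{-1}e_j\|}.$$

The score $u_i(S)$ is evidence that $S$ contains a descendant of $i$. The score $v_i(S)$ is evidence that $S$ misses a parent of $i$. The score $r_{ji}$ is evidence for the single edge $j\to i$. Put $\gamma=4\rho\tau$.

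**Lemma 1.** *Assume (5). If $S$ contains no descendant of $i$, then $u_i(S)\le\gamma$. If $S$ contains all parents of $i$, then $v_i(S)\le\gamma$. If $j$ is not a parent of $i$, then $r_{ji}\le\gamma$.*

*Proof.* See Appendix A. ∎

Small scores do not show that an order is correct. The next lemma shows that they make it harmless. Given an order, define its *least-squares model* by regressing $x_i$ on $(1,x_{S_i})$, using batch $0$ for $a_i=0$ and batch $i$ for $a_i=1$. The mean squared residuals serve as noise variances.

**Lemma 2.** *Assume (5), and let $\gamma\le\theta\le1/2$. If an order satisfies $u_i(S_i)\le\theta$ and $v_i(S_i)\le\theta$ for all $i$, then its least-squares model satisfies*

$$-\eta K_a\preceq\tilde K_a-K_a\preceq\eta K_a\quad\text{for all }a,\qquad\eta=22N\rho\theta.$$

*Proof.* See Appendix B. ∎

The proof uses block inversion in whitened coordinates, and $\kappa$ does not enter. The computational difficulty is that $u_i$ favors few predecessors while $v_i$ favors many. We remove it by replacing $v_i$ with the edge scores. This is the only step that involves $\kappa$.

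**Lemma 3.** *Assume (5). If $r_{ji}\le\gamma$ for every node $j\notin S\cup\{i\}$, then $v_i(S)\le2N\sqrt\kappa\,\gamma$.*

*Proof.* See Appendix A. ∎

### B. Backward Order Construction

**Algorithm 1**

1. Compute all scores $r_{ji}$, and set $\mathcal R=\mathcal V$.
2. While $\mathcal R$ is nonempty, choose $i\in\mathcal R$ to minimize
$$\max\Bigl\{u_i(\mathcal R\setminus\{i\}),\ \max_{k\in\mathcal R\setminus\{i\}}r_{ik}\Bigr\}. \tag{7}$$
Place $i$ after all other nodes of $\mathcal R$, and remove it from $\mathcal R$.
3. Return the complete DAG of this order and its least-squares model.

The backward rule follows Lawler's rule for min-max scheduling [16]. The scores $r_{ji}$ are computed once, from all $N$ variables, and are not recomputed after a node is removed. Consequently every set $\mathcal R$ contains a node for which (7) is small, even if earlier choices were wrong.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$, and consider any model (1) with collinearity $\kappa$ and spread $\rho$. Each of the following procedures returns an $\varepsilon$-accurate model with probability at least $1-\delta$.*

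*(a) Algorithm 1, which uses $\mathrm{poly}(N)\cdot n$ arithmetic operations and standard matrix factorizations, provided that*

$$n\ge C\,\kappa\,N^5\rho^4\,(N+\ln(1/\delta))/\varepsilon^2.$$

*(b) A dynamic program over subsets, which uses $\mathrm{poly}(N)(2^N+n)$ such operations, provided that*

$$n\ge C\,N^3\rho^4\,(N+\ln(1/\delta))/\varepsilon^2.$$

*On the same event, the fitted mean reward of every intervention $a$ is within $\varepsilon\sqrt{\mathrm{Var}_a(x_N)}$ of the truth.*

*Proof.* See Appendix C. ∎

With exact moment matrices we may take $\tau=0$. Algorithm 1 then returns a $0$-accurate model in polynomial time, whatever $\kappa$ is.

## IV. Limits of Low-Complexity Graph Learning

We now show that the gap between parts (a) and (b) of Theorem 1 is inherent. A satisfiability instance is turned into a family of causal models, one for each solution. The models generate nearly the same data, so the data can be simulated without knowing a solution. Nevertheless, every admissible order reveals one.

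### A. The Hard Models

A *conflict instance* consists of *items*, partitioned into *groups* of size at most three, and a set of *conflicts*. A conflict is a pair of items from different groups, and each item lies in at most two conflicts. A *solution* chooses one item from each group and contains no conflict.

A 3-SAT formula with $m$ clauses reduces to a conflict instance of size $O(m)$ by the construction of Tovey [17]. Replace the $k\ge2$ occurrences of a variable by copies $v_1,\dots,v_k$, and add the clauses $(\bar v_1\vee v_2),\dots,(\bar v_k\vee v_1)$. Take clauses as groups, literal occurrences as items, and complementary occurrences as conflicts.

Fix a conflict instance and a large integer $L$. List the items of each group $c$ in a fixed sequence, and let $o_c$ be the first. The nodes are:

- two reference nodes $s_1,s_2$;
- a node $Y_o$ for each item $o$, and a node $A_c$ for each group $c$;
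- for each conflict $f=\{o,o'\}$, two *pads* $Z_{f,o},Z_{f,o'}$ and two nodes $U_f,J_f$;
- isolated standard normal nodes, including the reward, which bring the total to $N$.

We use the same symbol for a node and its value. For a conflict $f=\{o,o'\}$ with $o\in c$ and $o'\in c'$, write

$$V_o=Y_o-\sum_{f'\ni o}Z_{f',o},\qquad R_f=Z_{f,o}+Z_{f,o'}+A_c+A_{c'}-J_f.$$

Let $\phi$ be a solution, choosing item $\phi(c)$ in group $c$. In each conflict, call one pad *early*, written $Z_f^-$, and the other *late*, written $Z_f^+$. Do this so that all pads of chosen items are early, which is possible because $\phi$ contains no conflict. The model $P^\phi$ is given by the following equations, listed in causal order with independent noises:

$$\begin{aligned}
s_1&=\mathcal N(1,L^{-2}),\qquad s_2=\mathcal N(L,1),\qquad Z_f^-=\mathcal N(0,L^2),\\
Y_{\phi(c)}&=\textstyle\sum_{f\ni\phi(c)}Z_{f,\phi(c)}+\mathcal N(0,L^2),\\
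A_c&=V_{\phi(c)}+a_{A_c}s_2+\mathcal N(0,L^2),\\
U_f&=Z_f^-+A_c+A_{c'}+\mathcal N(0,L^2),\\
J_f&=U_f+a_{J_f}s_1+\mathcal N(0,1),\\
Z_f^+&=J_f-Z_f^--A_c-A_{c'}+b_fs_1+\mathcal N(0,1),\\
Y_o&=\textstyle\sum_{f\ni o}Z_{f,o}+V_{\bar o}+\mathcal N(0,1)\qquad(o\text{ not chosen}).
\end{aligned} \tag{8}$$

Here $\bar o$ is the neighbor of $o$ in the sequence of its group, on the side of the chosen item. Interventions on nodes other than $A_c$ and $J_f$ have no effect. The bits $b_f$ are zero in this section, and Section V uses them to describe a change.

This is a standard model with weights in $\{0,\pm1\}$ and in-degree at most five. Its noise means do not depend on $\phi$. The two pads of a conflict are always adjacent.

### B. Simulation without a Solution

Let $Q_a$ be the law of $x$ under which the following $N$ affine functions are independent standard normals:

$$\begin{array}{ll}
\text{level 1:}& L(s_1-1);\\[2pt]
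\text{level 2:}& s_2-L,\quad J_f-U_f-a_{J_f},\quad R_f-b_f,\quad\text{the isolated nodes},\\
&V_{o'}-V_o\ \text{ for consecutive items }o,o'\text{ of a group};\\[2pt]
\text{level 3:}& Z_{f,o}/L,\quad V_{o_c}/L,\quad (A_c-V_{o_c})/L-a_{A_c}.
\end{array} \tag{9}$$

These functions determine in turn the pads, the $V_o$, the $Y_o$, the $A_c$, the $J_f$ and the $U_f$. So $Q_a$ is well defined, and it can be sampled from the instance alone.

**Lemma 4.** *For every solution $\phi$ and all binary $a$ and $b$,*

$$\mathrm{KL}(Q_a\|P_a^\phi)\le3N/L^2.$$

*For $b=0$, the collinearity of $P^\phi$ is at most $C_0L^2$, where $C_0$ is an absolute constant. For all $a$ and $b$, the moment matrix satisfies (4) with $\rho=6N$, relative to the one at $a=0$, $b=0$.*

*Proof.* See Appendix D. ∎

### C. Analysis of Admissible Orders

An item is *removable* if some solution avoids it.

**Lemma 5.** *Let $L^2\ge2\cdot10^6N$, and let $\prec$ be $1/200$-admissible for $P^\phi$. For every conflict, the item whose pad comes later in $\prec$ is removable.*

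*Proof.* See Appendix E. ∎

The proof uses one property shared by all causal models. An intervention on node $i$ is invisible among the predecessors of $i$, and it becomes fully visible as soon as $i$ is included.

Let $\mathcal H(N,\kappa)$ be the class of standard models on $N$ nodes with in-degree at most five, weights in $\{0,\pm1\}$, spread at most $6N$ and collinearity at most $\kappa$. A learner is a randomized Turing machine that is given $\nu$, chooses interventions adaptively, and reads as many bits of each sample as its running time permits.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa_N\ge N/c_0$ be integers computable in time $\mathrm{poly}(N)$. Suppose that a learner runs in time $t(N)$, draws at most $c_0\kappa_N/N$ samples, and solves the orientation problem at $\varepsilon=1/200$ with probability at least $2/3$ on every model in $\mathcal H(N,\kappa_N)$. Then 3-SAT with $m$ clauses can be decided with one-sided error in randomized time $\mathrm{poly}(m,t(N))$, where $N=O(m)$. In particular:*

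*(a) Unless $\mathsf{NP}=\mathsf{RP}$, $t(N)$ is not polynomial. Moreover, for no fixed $\alpha>0$ can a learner solve the problem for all $N$ and $\kappa$ with $\mathrm{poly}(N,\rho)\,\kappa^{1-\alpha}$ samples in time $\mathrm{poly}(N,\rho,\kappa)$.*

*(b) Under the randomized exponential time hypothesis, which says that 3-SAT has no randomized $2^{o(m)}$-time algorithm [18], $t(N)$ is not $2^{o(N)}$.*

*Proof.* See Appendix F. ∎

The theorem applies in particular to any learner that returns a $1/200$-accurate DAG, however dense. Together with Theorem 1, it describes two regimes on $\mathcal H(N,\kappa)$. With $\kappa\cdot\mathrm{poly}(N)$ samples, the problem takes time polynomial in the size of the data. With a number of samples between a fixed polynomial in $N$ and $c_0\kappa/N$, it is solvable in time $2^{O(N)}$ and, under the hypothesis in (b), not in time $2^{o(N)}$.

Since the in-degree is bounded, all possible parent sets can be listed in polynomial time. The hard step is assembling the sub-graphs into one DAG.

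## V. Causal Sub-graph Change Localization

The change detector of [3] uses the estimated graph to decide which mechanism has changed. One might hope that this decision is easier than learning the graph.

Suppose that the mechanism of one unknown node is replaced by another linear Gaussian mechanism, and that the union of the old and new graphs is acyclic. Let $P_*$ be the new observational law, and assume that its moment matrix also satisfies (4). The learner may sample from both the old and the new system.

In the **localization problem**, the learner must name a node $j$. The answer is *valid* if there is an $\varepsilon$-admissible order, with witnessing conditional laws $q_{i,b}$, such that replacing only $q_{j,0}$ by another conditional law given $x_{S_j}$ turns $\tilde P_0$ into a law within total variation $\varepsilon$ of $P_*$. The node that really changed is always valid.

**Theorem 3.** *Under these assumptions, localization can be solved with probability at least $1-\delta$ within the sample and time bounds of either part of Theorem 1, using one additional batch from $P_*$. Theorem 2 remains true when orientation is replaced by localization, even if the change only adds one edge of weight one.*

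*Proof.* See Appendix G. ∎

In the hard instances, the change moves the linear function $R_f$ by about one standard deviation. It is therefore easy to detect that a change has occurred. Only its attribution to a node is hard.

## VI. Intervention Selection without a Graph

Reward maximization does not require an order. Let $\mathcal A\subseteq\{0,1\}^N$ be the list of allowed interventions, and define

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Bigl(\max_{a\in\mathcal A}[\mu_a]_N-[\mu_{a^t}]_N\Bigr).$$

By (2), $K_a$ is affine in $a$. It can therefore be interpolated from at most $N+1$ interventions, and the standard phased elimination method for linear bandits [19] applies.

**Proposition 3.** *Suppose that $|[\mu_a]_N|\le1$ and $\mathrm{Var}_a(x_N)\le1$ for all $a\in\mathcal A$, and that an upper bound $\rho$ on the spread is known. There is a scheme that uses $\mathrm{poly}(N,|\mathcal A|,T)$ arithmetic operations and, for every $\kappa$, has*

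$$\mathrm{Reg}_T\le C\rho^2N^{3/2}\sqrt{(N+\ln T)\,T}.$$

*Proof.* See Appendix H. ∎

When $\mathcal A=\{0,1\}^N$, this scheme enumerates the interventions, as does the scheme of [3].

## VII. Conclusions

Tolerating false positives makes causal discovery in linear Gaussian models tractable, provided that the sample size is proportional to the collinearity. Unless $\mathsf{NP}=\mathsf{RP}$, this proportionality cannot be improved in the worst case, although exponential-time procedures do not need it. The same price applies to locating a changed mechanism, and it does not apply to earning reward.

The bounds are tight in the exponent of $\kappa$, but not in the polynomial factors of $N$ and $\rho$. The hard models have very unequal noise variances, and many of their interventions have no effect. They therefore say nothing about equal-variance models or models in which every intervention is strong. The lower bound applies to the graph learning scheme of [3] because that scheme runs in polynomial time. The upper bound is for Algorithm 1, and we do not claim it for that scheme.

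## Appendix A: Proofs of Lemmas 1 and 3

Under (5), the inequalities of (5) also hold between $\hat K_i$ and $K_i$. By (4), $M_i\preceq2\rho H^2$ and $K_i\preceq2\rho H^{-2}$. Hence, for $i=0,\dots,N$,

$$\|H^{-1}(\hat M_i-M_i)H^{-1}\|\le2\rho\tau,\qquad\|H(\hat K_i-K_i)H\|\le2\rho\tau. \tag{10}$$

Since $G_i^{-1}-I=H^{-1}(\hat M_i-\hat M_0)H^{-1}$ and $G_i-I=H(\hat K_i-\hat K_0)H$, it follows that

$$\|(G_i^{-1}-I)-H^{-1}(M_i-M_0)H^{-1}\|\le\gamma,\qquad\|(G_i-I)-HD_iH\|\le\gamma. \tag{11}$$

*Proof of Lemma 1.* If $S$ contains no descendant of $i$, Proposition 1 gives $\Pi_SH^{-1}(M_i-M_0)H^{-1}\Pi_S=0$. If $j\ne i$ is not a parent of $i$, it gives $(HD_iH)H^{-1}e_j=0$. Thus $HD_iH(I-\Pi_{S\cup\{i\}})=0$ whenever $S$ contains all parents of $i$. The three claims now follow from (11). ∎

*Proof of Lemma 3.* Let $y=\sum_{j\in\mathcal V\setminus(S\cup\{i\})}t_jH^{-1}e_j$ be a unit vector. Then $t_j=\langle y,H(e_j-[\mu_0]_je_0)\rangle$. By (5),

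$$|t_j|\le\sqrt{2\,\mathrm{Var}_0(x_j)},\qquad\|H^{-1}e_j\|\le\sqrt{2[K_0]_{jj}}.$$

Using (3), we obtain

$$\|(G_i-I)y\|\le\sum_j|t_j|\,r_{ji}\,\|H^{-1}e_j\|\le2N\sqrt\kappa\,\gamma.\qquad∎$$

## Appendix B: Proof of Lemma 2

For a positive definite $M$, let $M^{[S]}$ be the inverse of its principal submatrix on $S\cup\{0\}$, padded with zeros. Let $\tilde w^\top z$ be the standardized residual of the regression of $x_i$ on $(1,x_S)$ under moment matrix $M$. Block inversion gives

$$\tilde w\tilde w^\top=M^{[S\cup\{i\}]}-M^{[S]}. \tag{12}$$

Summing (12) along the order for $M=\hat M_0$, and using $\hat M_0^{[\emptyset]}=e_0e_0^\top$, gives $\tilde K_0=\hat K_0$.

Put $\Gamma_i(S)=H\hat M_i^{[S]}H$. If $X$ has the columns $He_j$ for $j\in S\cup\{0\}$, then

$$\Gamma_i(S)=X(X^\top G_i^{-1}X)^{-1}X^\top.$$

This expression depends only on the range of $X$, so we may take the columns of $X$ orthonormal. In particular, $\Gamma_0(S)=\Pi_S$. Write $S_i^+=S_i\cup\{i\}$ and $\tilde D_i=\tilde K_i-\tilde K_0$. By (12),

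$$H\tilde D_iH=\bigl(\Gamma_i(S_i^+)-\Pi_{S_i^+}\bigr)-\bigl(\Gamma_i(S_i)-\Pi_{S_i}\bigr). \tag{13}$$

For $S=S_i$ we have $\|X^\top G_i^{-1}X-I\|=u_i(S_i)\le\theta$. So the second bracket in (13) has norm at most $\theta/(1-\theta)\le2\theta$.

For $S=S_i^+$, let the columns of $X_\perp$ be an orthonormal basis of the complement of the range of $X$. The ranges of $G_i^{-1/2}X$ and $G_i^{1/2}X_\perp$ are orthogonal complements, so their projectors sum to $I$. Multiplying this identity by $G_i^{1/2}$ on both sides gives

$$\Gamma_i(S_i^+)=G_i-G_iX_\perp(X_\perp^\top G_iX_\perp)^{-1}X_\perp^\top G_i.$$

Since $v_i(S_i)\le\theta$, we have $\|G_iX_\perp-X_\perp\|\le\theta$ and $\|(X_\perp^\top G_iX_\perp)^{-1}-I\|\le2\theta$. The subtracted matrix therefore differs from $X_\perp X_\perp^\top=I-\Pi_{S_i^+}$ by at most

$$2\theta+\theta^2+2\theta(1+\theta)^2\le7\theta.$$

Hence the first bracket in (13) is within $7\theta$ of $G_i-I$.

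Combining these bounds with (11) gives $\|H(\tilde D_i-D_i)H\|\le10\theta$. By (10), $\|H(\tilde K_0-K_0)H\|\le\theta$. Applying (2) to both models yields $\|H(\tilde K_a-K_a)H\|\le11N\theta$. Finally, $H^{-2}=\hat K_0\preceq2K_0\preceq2\rho K_a$, which proves the lemma. ∎

## Appendix C: Proof of Theorem 1

*(a)* Take $\tau=\varepsilon/(352N^{5/2}\rho^2\sqrt\kappa)$. By (6), the event (5) has probability at least $1-\delta$, and we assume it.

For any nonempty $\mathcal R$, let $i^*$ be its last element in a topological order of the true graph. No other node of $\mathcal R$ is a descendant of $i^*$, so $i^*$ is not a parent of any of them. By Lemma 1, the value of (7) at $i^*$ is at most $\gamma$. The node selected by the algorithm therefore has value at most $\gamma$ at every step.

When node $i$ is selected, $\mathcal R\setminus\{i\}=S_i$, so $u_i(S_i)\le\gamma$. If $j$ comes after $i$, then $i$ was still in $\mathcal R$ when $j$ was selected, so $r_{ji}\le\gamma$. Lemma 3 gives $v_i(S_i)\le\theta:=2N\sqrt\kappa\,\gamma$. Lemma 2 applies with $\eta=22N\rho\theta=\varepsilon/(2\sqrt N)$, and Proposition 2 gives both conclusions. After forming the moment matrices, the algorithm evaluates $O(N^2)$ scores.

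*(b)* Take $\tau=\varepsilon/(176N^{3/2}\rho^2)$. Define $\Psi(\emptyset)=0$ and

$$\Psi(S)=\min_{i\in S}\max\{\Psi(S\setminus\{i\}),\ u_i(S\setminus\{i\}),\ v_i(S\setminus\{i\})\}.$$

This recursion finds an order minimizing $\max_i\max\{u_i(S_i),v_i(S_i)\}$. Under (5), Lemma 1 applied to a true order shows that the minimum is at most $\gamma$. Lemma 2 with $\theta=\gamma$ again gives $\eta=\varepsilon/(2\sqrt N)$, and Proposition 2 finishes the proof. ∎

## Appendix D: Proof of Lemma 4

*Divergence.* Let $\xi(x)$ be the vector of functions in (9). Let $\zeta(x)$ be the vector of standardized noises in (8), written as functions of $x$. We match their coordinates, changing signs in $\zeta$ where needed.

The noises of the reference nodes, the isolated nodes and the early pads are themselves coordinates of $\xi$. The noises of the unchosen $Y_o$ are the consecutive differences $V_{o'}-V_o$, each occurring once. The remaining noises are as follows, with the matched coordinate of $\xi$ in square brackets:

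$$\begin{aligned}
J_f:&\quad[J_f-U_f-a_{J_f}]-a_{J_f}(s_1-1),\\
Z_f^+:&\quad[R_f-b_f]-b_f(s_1-1),\\
U_f:&\quad[Z_f^+/L]-\bigl(R_f+(J_f-U_f)\bigr)/L,\\
Y_{\phi(c)}:&\quad[V_{o_c}/L]+(V_{\phi(c)}-V_{o_c})/L,\\
A_c:&\quad[(A_c-V_{o_c})/L-a_{A_c}]-\bigl(V_{\phi(c)}-V_{o_c}+a_{A_c}(s_2-L)\bigr)/L.
\end{aligned}$$

Thus $\zeta=\xi+\chi/L$, where each coordinate $\chi_k$ is an affine function of coordinates of $\xi$ at levels strictly below that of $\xi_k$. Under $Q_a$, each $\chi_k$ has second moment at most $6$. The largest case is $U_f$, with variance $2$ and mean at most $2$ in absolute value.

The map $\xi\mapsto\zeta$ is triangular with unit diagonal, so $\xi(x)$ and $\zeta(x)$ have the same Jacobian determinant. Also $\mathbb E_{Q_a}[\xi_k\chi_k]=0$ by independence. Hence

$$\mathrm{KL}(Q_a\|P_a^\phi)=\tfrac12\mathbb E_{Q_a}\bigl[\|\zeta\|^2-\|\xi\|^2\bigr]=\frac{\mathbb E_{Q_a}\|\chi\|^2}{2L^2}\le\frac{3N}{L^2}.$$

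*Collinearity.* At $a=0$ and $b=0$, the reference nodes are isolated, so their ratio in (3) is one. The graph (8) has bounded depth, bounded in-degree and unit weights. Every node therefore has variance at most $CL^2$. Every non-reference node $j$ has at most twelve children, and it and its children have noise variance at least one. So $[K_0]_{jj}=\sum_i[w_{i,0}]_j^2\le13$, and $\kappa\le C_0L^2$.

*Spread.* Switching on a bit of $a$ or $b$ either does nothing or subtracts $s_1=1+\zeta_{s_1}/L$ or $s_2/L=1+\zeta_{s_2}/L$ from the standardized noise of one non-reference node. Hence $W_a=(I-E)W_0$, where $E^2=0$ and each row of $E$ has squared norm at most $2$. Both $I-E$ and its inverse $I+E$ have norm at most $1+\sqrt{2N}$. Since $K_a=W_a^\top W_a$, the inequalities (4) hold with $(1+\sqrt{2N})^2\le6N$. ∎

## Appendix E: Proof of Lemma 5

Let $\tilde P_0,\dots,\tilde P_N$ witness admissibility. By Lemma 4 and Pinsker's inequality, $\mathrm{TV}(P_i^\phi,Q_i)\le0.001$. Therefore $\mathrm{TV}(\tilde P_i,Q_i)\le0.006$.

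*Visibility of an intervention.* Let $i$ be a node $A_c$ or $J_f$. The Gaussians $Q_0$ and $Q_i$ have the same covariance. They differ by a unit shift in one function of (9), which we call the *marked* function. Let $d_i(S)$ be the Mahalanobis distance between their marginals on $S$, so that $d_i(\mathcal V)=1$. The total variation between these marginals is $\psi(d_i(S))$, where $\psi(d)=2\Phi(d/2)-1$ and $\Phi$ is the standard normal distribution function.

The laws $\tilde P_0$ and $\tilde P_i$ agree on $S_i$. They also generate the nodes outside $S_i^+=S_i\cup\{i\}$ by the same conditional laws. Their total variation on $S_i^+$ therefore equals their total variation on $\mathcal V$. By the triangle inequality,

$$\psi(d_i(S_i))\le0.012,\qquad\psi(d_i(S_i^+))\ge\psi(1)-0.024.$$

Since $\psi(0.1)>0.039$, $\psi(0.9)<0.348$ and $\psi(1)>0.382$, we obtain

$$d_i(S_i)<0.1,\qquad d_i(S_i^+)>0.9. \tag{14}$$

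We use two elementary bounds.

**(L)** If a linear function of $x_S$ has standard deviation $\sigma$ and its mean moves by $\Delta$, then $d_i(S)\ge|\Delta|/\sigma$.

**(U)** Let $\Lambda$ be the linear part of (9). Suppose that a vector $h$ vanishes on $S$, that $\Lambda h$ has marked coordinate $\pm1$, and that $\|\Lambda h\|^2\le5$. Then $d_i(S)\le\sqrt{4/5}<0.9$.

To verify (U), let $m$ be the difference of the two means, so that $\Lambda m$ is the marked unit vector. The vectors $m$ and $m-th$ agree on $S$, and marginalization does not increase Mahalanobis distance. Thus $d_i(S)^2\le\min_t\|\Lambda m-t\Lambda h\|^2=1-1/\|\Lambda h\|^2$.

In Steps 1–3, let $f=\{o,o'\}$ be a conflict between groups $c$ and $c'$.

*Step 1: $A_c\prec U_f$, and likewise $A_{c'}\prec U_f$.* We have

$$U_f=Z_{f,o}+Z_{f,o'}+A_c+A_{c'}-R_f-(J_f-U_f).$$

Under $Q$ this has variance $6L^2+2$, and intervening on $A_c$ moves its mean by $L$. If $U_f\prec A_c$, then (L) gives $d_{A_c}(S_{A_c})\ge1/\sqrt8$, contradicting (14).

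*Step 2: $U_f\prec J_f$.* The node $U_f$ occurs in only one function of (9), namely the function marked by $J_f$. If $J_f\prec U_f$, then (U), with $h$ the unit vector at $U_f$, contradicts (14).

*Step 3: the later pad of $f$ comes after $J_f$.* Otherwise, by Steps 1 and 2, the function

$$R_f+(J_f-U_f)=Z_{f,o}+Z_{f,o'}+A_c+A_{c'}-U_f$$

involves only predecessors of $J_f$. It has variance $2$, and intervening on $J_f$ moves its mean by one. By (L), this contradicts (14).

*Step 4: every group $c$ has an item all of whose pads precede $A_c$.* Suppose not. For each $o\in c$, choose a conflict $f(o)\ni o$ with $A_c\prec Z_{f(o),o}$. These conflicts are distinct, because no conflict lies inside a group. Let $h$ equal $-L$ at the nodes $Z_{f(o),o}$, $U_{f(o)}$ and $J_{f(o)}$ for all $o\in c$, and zero elsewhere. By Steps 1 and 2, $h$ vanishes on $S_{A_c}^+$.

Adding $h$ to $x$ raises $V_o$ by $L$ for every $o\in c$, and it leaves all functions of levels 1 and 2 unchanged. At level 3, it changes at most three pad functions by $-1$, the function $V_{o_c}/L$ by $1$, and the marked function by $-1$. So $\|\Lambda h\|^2\le5$, and (U) contradicts (14).

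*Conclusion.* In each group, choose an item as in Step 4. By Steps 1 and 2, every pad $Z_{f,o}$ of a chosen item precedes $J_f$. By Step 3, the item with the later pad in a conflict is therefore never chosen. The chosen items thus contain no conflict. They form a solution that avoids every item having the later pad of some conflict. ∎

## Appendix F: Proof of Theorem 2

Put $c_0=1/(8\cdot10^6C_0)$ and $L=\lfloor\sqrt{\kappa_N/C_0}\rfloor$. Then $L^2\ge\kappa_N/(4C_0)\ge2\cdot10^6N$, and the learner draws $n\le L^2/(400N)$ samples. Convert the formula to a conflict instance, and fix $N=O(m)$ large enough for its nodes.

*Finding a removable item.* Let $f$ be a conflict. Give the learner the two pads of $f$ and the noise means of (8), and answer its sample requests from $Q_a$. Stop it if it exceeds its time or sample bound. None of this requires a solution.

Suppose that the instance has a solution $\phi$. By Lemma 4, $P^\phi\in\mathcal H(N,\kappa_N)$. By Lemma 5, with samples from $P^\phi$, the pad that the learner places second belongs to a removable item with probability at least $2/3$. By Lemma 4, the chain rule for divergence and Pinsker's inequality, the transcripts under $Q$ and $P^\phi$ differ in total variation by at most

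$$\sqrt{3Nn/(2L^2)}\le\sqrt{3/800}<0.062.$$

A sample from $Q_a$ is an explicit rational affine image of a standard normal vector. The at most $t(N)$ bits read by the learner can thus be generated in time $\mathrm{poly}(N,t(N))$, with total variation error below $0.001$. Each run therefore names a removable item of $f$ with probability at least $0.6$.

Repeat the run $O(\ln N)$ times, and take the item of $f$ that is named more often. If both items are removable, either outcome is correct. Otherwise exactly one is removable, and it wins with probability at least $1-1/(10N)$ by Hoeffding's inequality.

*Solving the instance.* Delete the selected item and its conflicts, and repeat on the smaller instance, adding isolated nodes to keep $N$ fixed. Reject if a group becomes empty. Accept if no conflict remains and every group is nonempty. There are at most $N$ rounds.

Acceptance exhibits a solution of the original instance, so an unsatisfiable formula is never accepted. Deleting a removable item preserves solvability, so a satisfiable formula is accepted with probability at least $0.9$. The total time is $\mathrm{poly}(m,t(N))$.

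This proves the main claim, the first sentence of (a), and (b). For the second sentence of (a), take $\kappa_N=\lceil N^q/c_0\rceil$ with $q$ a sufficiently large constant. Since $\rho\le6N$, the sample bound $\mathrm{poly}(N,\rho)\kappa_N^{1-\alpha}$ is below $c_0\kappa_N/N$ for large $N$, and the running time is polynomial in $N$. ∎

## Appendix G: Proof of Theorem 3

*Upper bounds.* Draw $n$ samples from $P_*$ and include this batch in (5). For each candidate node $j$, treat the new batch as a second intervention on $j$. Replace each of $u_j$, $v_j$ and $r_{kj}$ by the larger of its values on batch $j$ and on the new batch. Run Algorithm 1 and record the largest value of (7) at a selected node, or run the dynamic program and record $\Psi(\mathcal V)$. Return the candidate with the smallest record.

For the node that really changed, Lemma 1 holds for both batches, with parents and descendants taken in the union graph. Its record is at most $\gamma$ by the argument of Appendix C. The returned candidate therefore also has record at most $\gamma$.

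The proofs of Lemmas 2 and 3 treat each interventional batch separately. They use only its scores and the estimates (10) and (11), which hold for the new batch with $K_*-K_0$ in place of $D_i$, whichever candidate is tested. So the least-squares model is $\varepsilon$-accurate. Refitting the mechanism of the returned node on the new batch gives $\|H(\tilde K_*-K_*)H\|\le11\theta$, with $\theta$ as in Appendix C. Since $H^{-2}\preceq2\rho K_*$, Proposition 2 shows that the resulting law is within $\varepsilon$ of $P_*$. The answer is therefore valid.

*Lower bound.* Fix a conflict $f$ between groups $c$ and $c'$, and let the change set $b_f=1$ in (8). This adds the single edge $s_1\to Z_f^+$. Lemma 4 covers the samples from both systems and the spread of the new one.

Let $j$ be a valid answer, with admissible order $\prec$. Under $Q$, the change is a unit shift in the function $R_f$, which is now the marked function. Let $d(S)$ be the Mahalanobis distance between the old and new marginals on $S$. The derivation of (14) gives $d(S_j)<0.1$ and $d(S_j^+)>0.9$.

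Let $Z$ be the pad of $f$ that comes later in $\prec$. By Steps 1–3 of Appendix E, $Z$ is the last of the five nodes that occur in $R_f$.

- If $Z\prec j$, then $R_f$ is a function of $x_{S_j}$. By (L), $d(S_j)\ge1$, a contradiction.
- If $j\prec Z$, let $h$ be the unit vector at $Z$. Then $\Lambda h$ has entry $1$ at $R_f$, at most two other entries $\pm1$, and at most three entries $\pm1/L$. So $\|\Lambda h\|^2\le5$, and (U) gives $d(S_j^+)<0.9$, a contradiction.

Thus $j=Z$. By Lemma 5, every valid answer is a pad of $f$ whose item is removable. The reduction of Appendix F now applies unchanged. ∎

## Appendix H: Proof of Proposition 3

Start with $\mathcal A_1=\mathcal A$. In phase $\ell$, compute a 2-approximate barycentric spanner of $\{(1,a):a\in\mathcal A_\ell\}$. This is a set of at most $N+1$ interventions $a^{(j)}\in\mathcal A_\ell$ such that every $a\in\mathcal A_\ell$ satisfies $(1,a)=\sum_j\lambda_j(1,a^{(j)})$ with $|\lambda_j|\le2$. It can be found in time polynomial in $N$ and $|\mathcal A|$ [20].

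Put $\tau_\ell=2^{-\ell}/(16N\rho^2)$, and play each $a^{(j)}$ for $\lceil C(N+\ln T)/\tau_\ell^2\rceil$ rounds. With probability at least $1-1/T$, every completed batch satisfies (5) with its own $\tau_\ell$. The complementary event contributes at most $2$ to the regret, so assume this one.

Set $\tilde K_a=\sum_j\lambda_j\hat K_{a^{(j)}}$. By (2), $K_a=\sum_j\lambda_jK_{a^{(j)}}$, and by (4), $K_{a^{(j)}}\preceq\rho^2K_a$. Proposition 2 therefore applies with

$$\eta=2(N+1)\rho^2\tau_\ell\le2^{-\ell}/4.$$

It gives an estimate of every surviving mean reward with error at most $2^{-\ell}/2$. Discard the interventions whose estimate is more than $2^{-\ell}$ below the largest estimate.

An optimal intervention is never discarded, and every intervention played in phase $\ell$ has gap at most $2^{2-\ell}$. Phase $\ell$ lasts at most $4^\ell\beta$ rounds, where $\beta=CN^3\rho^4(N+\ln T)$. Hence

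$$\mathrm{Reg}_T\le2+\sum_{\ell\ge1}2^{2-\ell}\min\{T,4^\ell\beta\}\le C\sqrt{\beta T}.\qquad∎$$

## References

[1] F. Lattimore, T. Lattimore, and M. D. Reid, "Causal bandits: Learning good interventions via causal inference," in *Proc. NeurIPS*, 2016.

[2] B. Varici, K. Shanmugam, P. Sattigeri, and A. Tajer, "Causal bandits for linear structural equation models," *J. Mach. Learn. Res.*, vol. 24, 2023.

[3] C. Peng, D. Zhang, and U. Mitra, "Asymmetric graph error control with low complexity in causal bandits," arXiv:2408.11240, 2024.

[4] Z. Yan and A. Tajer, "Linear causal bandits: Unknown graph and soft interventions," in *Proc. NeurIPS*, 2024.

[5] K. D. Yang, A. Katcoff, and C. Uhler, "Characterizing and learning equivalence classes of causal DAGs under interventions," in *Proc. ICML*, 2018.

[6] J. Tian and J. Pearl, "Causal discovery from changes," in *Proc. UAI*, 2001.

[7] Y. Wang, C. Squires, A. Belyaeva, and C. Uhler, "Direct estimation of differences in causal graphs," in *Proc. NeurIPS*, 2018.

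[8] B. Varici, K. Shanmugam, P. Sattigeri, and A. Tajer, "Scalable intervention target estimation in linear models," in *Proc. NeurIPS*, 2021.

[9] G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler, and R. Silva, "Intervention generalization: A view from factor graph models," in *Proc. NeurIPS*, 2023.

[10] D. M. Chickering, D. Heckerman, and C. Meek, "Large-sample learning of Bayesian networks is NP-hard," *J. Mach. Learn. Res.*, vol. 5, 2004.

[11] A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis, "Learnability of parameter-bounded Bayes nets," arXiv:2407.00927, 2024.

[12] Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan, "Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization," arXiv:2501.17354, 2025.

[13] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

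[14] J. Li, B. B. Chu, I. F. Scheller, J. Gagneur, and M. H. Maathuis, "Root cause discovery via permutations and Cholesky decomposition," arXiv:2410.12151, 2024.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

[16] E. L. Lawler, "Optimal sequencing of a single machine subject to precedence constraints," *Management Science*, vol. 19, 1973.

[17] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.*, vol. 8, 1984.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.

[20] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.
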